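# An exponential quantum advantage for linear finite-element discretizations of the high-dimensional Poisson equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Adler, and Hu recently proved that quantum-inspired classical algorithms need exponentially many oracle calls, in the dimension $d$, to solve a least-squares form of the discrete Poisson equation. We sharpen their bound to the optimal one and show that their oracles force an exponential cost on quantum algorithms as well. We then prove an exponential separation with direct access to the stiffness matrix and the load vector. On the uniform mesh, it holds for nearly exact sampling. Our main theorem gives it for sampling error $1/3$, using linear elements on an explicit refinement of the uniform mesh with polynomially bounded aspect ratios. For mesh size $h$, a quantum algorithm samples from the solution in time $\operatorname{poly}(d,1/h)$, while every classical algorithm needs $N^{1-o(1)}$ calls as $d$ and $1/h$ grow. Here $N$ is the number of unknowns, and the exponent is optimal.

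## 1. Introduction

Consider the Poisson equation
$$-\Delta u=f\quad\text{in }(0,1)^d. \tag{1.1}$$
The finite-element method (FEM) with mesh size $h$ replaces it by a linear system
$$A\mathbf u=\mathbf f \tag{1.2}$$
with $N\approx h^{-d}$ unknowns. Any method that writes down $\mathbf u$ therefore suffers from the curse of dimensionality. Quantum linear solvers [7, 10] instead return a state whose measurement samples the squared entries of $\mathbf u$. Their cost is polynomial in the sparsity, the condition number, and $\log N$, which suggests a large gain in high dimension [15].

Such a gain must be measured against *quantum-inspired* classical algorithms [6, 17], which also avoid writing down $\mathbf u$ and have sampling and query (SQ) access to the data. Mande and Shao [14] derived lower bounds for these algorithms from communication complexity. Grønlund and Larsen [9] proved an exponential separation for specially built $3$-sparse matrices with logarithmic condition number, with a classical lower bound of $\Omega(N^{1/4}/\log^{3/2}N)$. Neither work concerns stiffness matrices.

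The closest result is due to Wang, Adler, and Hu [18]. They write the Neumann problem on a uniform mesh as $\min\|BG\mathbf u-\mathbf b\|$, where $G$ is the discrete gradient and $B^TB=I$. With $N=\Theta(\epsilon^{-d})$, they show that $\Omega(\epsilon^{-2d}/(d\log\epsilon^{-1}))$ calls to $SQ(BG)$ and $SQ(\mathbf b)$ are necessary. This bound does not transfer to (1.2), where $N$ queries reveal all of $\mathbf f$. Yet (1.2) is the system for which the quantum upper bound is known. This leads to our first question.

**Question 1.1.** *What is the exact classical complexity on the uniform mesh, for the oracles of [18] and for those of (1.2)?*

For the oracles of [18] the answer is $\Theta(\epsilon^{-2d})$, even at constant error. However, quantum algorithms need $\Omega(\epsilon^{-d})$ calls to the same oracles, so the worst-case gap there is at most quadratic. For the oracles of (1.2) and sampling error $N^{-6}$, the answer is $\Theta(N)$, while the quantum cost is polynomial. This is an exponential separation, but it relies on a very demanding accuracy.

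**Question 1.2.** *Does some finite-element discretization of (1.1) give an exponential separation at constant error, with direct access to $A$ and $\mathbf f$?*

Our main result, Theorem 4.7, answers yes. We split each simplex of the uniform mesh into at most ten pieces, keeping the aspect ratios, the sparsity, and the condition number polynomial in $d$ and $1/h$. With Dirichlet conditions, classical sampling with error $1/3$ then needs
$$\Omega\!\left(\frac{(5h)^{-(d-11)}}{d^3\log h^{-1}}\right)$$
calls. If the aspect ratios must be $\operatorname{poly}(d)$ uniformly in $h$, we still obtain $\Omega(2^d/d^3)$.

The proof draws on several known ideas. Flat elements force linear relations among nodal values, which is the locking phenomenon [12, 16]. Circuits can be written as linear systems [10], and general linear equations can be encoded in structured ones by gadgets [13]. Sampling from a Hadamard transform is classically hard [2, 3]. Our contribution is to fit a Hadamard transform of exponential size into a conforming mesh of the cube, with only polynomial losses in $d$, so that its output dominates the nodal solution.

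Section 2 fixes the model. Section 3 treats the uniform mesh and answers Question 1.1. Section 4 constructs the refined mesh and answers Question 1.2. Section 5 concludes.

## 2. Preliminaries

### 2.1. Notation

The letters $c,C$ denote positive absolute constants that may change between lines. The symbols $\mathcal O,\Omega,\Theta$ hide absolute constants only. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the sum of absolute values, and $\|\cdot\|_F$ for the Frobenius norm.

For a vector $x\ne0$, let $\mathcal P_x(i)=x_i^2/\|x\|^2$. The total variation distance satisfies
$$d_{TV}(\mathcal P_x,\mathcal P_y)\le \|x-y\|/\|y\|. \tag{2.1}$$
Indeed, if $\theta$ is the angle between $x$ and $y$, the left side is at most $\sin\theta$ by Cauchy–Schwarz, and the right side is at least $\sin\theta$.

**Definition 2.1** (SQ access [6]). A call to $SQ(x)$ returns a chosen entry of $x$, the norm $\|x\|$, or a fresh sample from $\mathcal P_x$. For a matrix, SQ access means such access to every row and to the vector of row norms.

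**Definition 2.2** (Sampler). A *$\delta$-sampler* is an algorithm that, on every input with nonzero solution $\mathbf u$, outputs an index whose law is within total variation distance $\delta$ of $\mathcal P_{\mathbf u}$. For singular systems, $\mathbf u$ is the solution of minimum norm. The cost of a classical sampler is its worst-case number of SQ calls.

By (2.1), a solver that provides $SQ(\tilde{\mathbf u})$ with relative error $\delta_1$ and failure probability $\delta_2$ yields a $(\delta_1+\delta_2)$-sampler. In all our lower bounds the matrix is fixed and known, and computation is free. They therefore cover every form of preconditioning. We use the following observation throughout.

**Lemma 2.3.** *Let $x(g)=x_0+\sum_j g_jx_j$, where $g_j=\pm1$ and the vectors $x_j$ are known and have pairwise disjoint supports. Then a call to $SQ(x(g))$ can be simulated with at most one query to $g$.*

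*Proof.* The norm and the sampling law do not depend on $g$, and each entry depends on at most one sign. ∎

### 2.2. Classical FEM on the Uniform Mesh

Let $m=1/h$ be an integer. We rescale the cube to $[0,m]^d$, which multiplies $A$ by a scalar and does not affect sampling. The uniform (Kuhn) mesh $\mathcal T_0$ consists of the convex hulls of the lattice paths that cross a unit cube with one step $+e_i$ in each direction. Each simplex $\sigma$ has volume $|\sigma|=1/d!$. We need two elementary facts.

**(K1)** The barycentric coordinate $\lambda_X$ of a vertex $X$ of $\sigma$ has gradient equal to the step entering $X$ minus the step leaving $X$, a missing step being zero. Thus $1\le\|\nabla\lambda_X\|^2\le2$, and distinct nonconsecutive vertices have orthogonal gradients. The partial derivatives of a linear function are its differences along the steps.

**(K2)** A path of $j$ such steps in distinct directions, with a vertex in the open cube, lies in simplices of total volume $(d-j+1)!/d!$. To see this, count the orderings of the $d$ directions that contain these steps as a consecutive block. The volume is $1$ for an axis edge and $1/(d(d-1))$ for a three-step path. It is $2/d$ for an interior diagonal $[x,x+e_i+e_j]$.

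Consequently, the Dirichlet stiffness matrix $A_0$ of $\mathcal T_0$ is the $(2d+1)$-point Laplacian, with spectrum in $[4d/m^2,4d]$.

### 2.3. Quantum FEM and its Complexity

A quantum algorithm receives oracles for the positions and values of the nonzero entries of $A$, and a unitary that prepares $\mathbf f/\|\mathbf f\|$. Its time counts oracle calls and elementary gates.

**Proposition 2.4** ([7]; see [8] for the pseudoinverse). *Let $A\in\mathbb R^{N\times N}$ be symmetric with at most $s$ nonzeros per row. Suppose its nonzero eigenvalues lie in a known interval $[\Lambda/\kappa,\Lambda]$, and let $\mathbf f\neq0$ lie in its range. Then there is a quantum $\delta$-sampler with time $\operatorname{poly}(s,\kappa,\log N,\log\delta^{-1})$.*

## 3. Quantum-inspired Classical Algorithms for FEM on the Uniform Mesh

In this section we use the Neumann matrix of [18], which after scaling is $A=G^TG$. Here $G\in\mathbb R^{M\times N}$ is the incidence matrix of the grid graph on $\{0,\dots,m\}^d$. Thus $N=(m+1)^d$ and $dN/2\le M\le dN$. Let $o$ be the corner $(0,\dots,0)$.

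### 3.1. Least-squares System

The problem in [18] is
$$\min_{\mathbf u}\|BG\mathbf u-\mathbf b\|,\qquad B=\operatorname{diag}(t_1,\dots,t_M),\quad \mathbf b\in\mathbb R^{Mn}, \tag{3.1}$$
where each $t_e\in\mathbb R^n$ is a unit column vector. Its solution is $\mathbf u=G^+B^T\mathbf b$.

**Theorem 3.1.** *Let $N\ge100$, $n\ge2$, and $0\le\delta\le1/10$. The optimal classical $\delta$-sampler for (3.1) makes $\Theta(Mn)$ calls to $SQ(BG)$ and $SQ(\mathbf b)$. A quantum $\delta$-sampler with entry and state-preparation oracles for these data needs $\Omega(\sqrt{Mn})$ calls.*

*Proof.* Reading all the data takes $\mathcal O(Mn)$ calls.

For the lower bounds, let $t_e=\mathbf 1/\sqrt n$ and $\theta=1/(100d)$. On each of the $d$ edges $e$ at $o$, set the block of $\mathbf b$ to $\theta G(e,o)\mathbf 1/n$. On every other edge use $(1,-1,1,-1,\dots)$, with last entry zero if $n$ is odd. Then $\sqrt n\,\mathbf u=\theta(e_o-\mathbf 1/N)$, so $\mathcal P_{\mathbf u}(o)=1-1/N$. The sampler outputs $o$ with probability at least $0.89$.

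Now flip one of the $L=2\lfloor n/2\rfloor(M-d)=\Theta(Mn)$ entries equal to $\pm1$, say on the edge $xy$. This adds $\pm2\phi$ to $\sqrt n\,\mathbf u$, where $A\phi=e_x-e_y$. By the discrete maximum principle, $|\phi|$ attains its maximum at $x$ or $y$. Since $o\notin\{x,y\}$, we get $\mathcal P_\phi(o)\le1/2$. Also $\|\phi\|\ge\sqrt2/(4d)$, so (2.1) gives $\mathcal P_{\mathbf u}(o)\le0.52$. The sampler now outputs $o$ with probability at most $0.62$.

By Lemma 2.3, a classical sampler of cost $T$ can be run with $T$ queries to the $L$ signs. On the unflipped input, some sign is queried with probability at most $T/L$. Hence $T/L\ge0.27$.

In the quantum case, let the state-preparation oracle be a fixed unitary followed by the sign change. Each oracle call then costs $\mathcal O(1)$ sign queries. Detecting a single flip among $L$ positions with constant advantage needs $\Omega(\sqrt L)$ quantum queries [5]. ∎

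The choice in [18] is $n=\Theta(N/d)$, for which $Mn=\Theta(N^2)=\Theta(\epsilon^{-2d})$. Theorem 3.1 thus removes the factor $d\log\epsilon^{-1}$ from that bound, and no further improvement is possible.

### 3.2. Assembled System

We next give the algorithm $SQ(A)$ and $SQ(\mathbf f)$. The proof needs many pairs of vertices that the Green's function $\Gamma=A^+e_o$ separates. Put $q=m+1$.

**Lemma 3.2.** *If $y_1\le m/4$ and $y'=(m-y_1,y_2,\dots,y_d)$, then $\Gamma(y)-\Gamma(y')\ge cq^2N^{-2}$.*

*Proof.* The heat kernel of the path $\{0,\dots,m\}$, started at $0$, is
$$p_t(j)=\frac1q\Big(1+2\sum_{k=1}^{m}e^{-\mu_kt}\cos\frac{\pi k}{2q}\cos\frac{\pi k(2j+1)}{2q}\Big),\qquad \mu_k=4\sin^2\frac{\pi k}{2q}.$$
With $D_t(j)=p_t(j)-p_t(m-j)$, we have
$$\Gamma(y)-\Gamma(y')=\int_0^\infty D_t(y_1)\prod_{i\ge2}p_t(y_i)\,dt.$$
On $\{j<m/2\}$, the vector $D_t$ solves a linear differential system with nonnegative off-diagonal coefficients and nonnegative initial data. So the integrand is nonnegative.

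Let $t\in[q^2,2q^2]$. Since $\mu_k\ge4k^2/q^2$, we have $p_t\ge1/(2q)$. Only odd $k$ contribute to $D_t$. For $k=1$ and $j\le m/4$, the product of cosines is at least $\cos\frac\pi4\cos\frac{3\pi}8>\frac14$. As $\mu_1\le\pi^2/q^2$,
$$D_t(j)\ge\frac4q\Big(\frac14e^{-2\pi^2}-\sum_{k\ge3}e^{-4k^2}\Big)\ge\frac cq.$$
The integral is therefore at least $cq^2\,2^{-d}/N\ge cq^2N^{-2}$. ∎

The next proof uses the classical difficulty of certifying that a string is unbalanced, as in [19].

**Theorem 3.3.** *Let $N$ exceed an absolute constant and let $0\le\delta\le N^{-6}$. The optimal classical $\delta$-sampler for $G^TG\mathbf u=\mathbf f$, with $\mathbf f\perp\mathbf 1$, has cost between $N/20$ and $N$. There is a quantum $N^{-6}$-sampler with time $\operatorname{poly}(d,1/h)$.*

*Proof.* Reading $\mathbf f$ costs $N$. The quantum bound follows from Proposition 2.4, since the nonzero eigenvalues lie in $[4/q^2,4d]$.

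Lemma 3.2 provides at least $N/4$ disjoint pairs $(y,y')$. Keep an even number $n\ge N/5$ of them, and for $g\in\{\pm1\}^n$ set
$$\mathbf f(g)=\sum_{(y,y')} g_y\,\frac{e_{y}-e_{y'}}{\Gamma(y)-\Gamma(y')}.$$
Then $\mathbf u(o)=\Gamma^T\mathbf f=\sum g_y$ and $\|\mathbf u\|^2\le CN^5$. Let $\pi_j$ be the probability of output $o$ when $g$ is uniform subject to $\sum g_y=j$. We obtain $\pi_0\le\delta$ and $\pi_2\ge cN^{-5}-\delta$.

Suppose the cost is at most $n/4$. Apply Lemma 2.3 and fix the random choices of the algorithm. For a transcript that reveals $a$ plus signs and $b$ minus signs, the probability under sum $2$ divided by that under sum $0$ is
$$\frac{n/2+1}{n/2+1-a}\cdot\frac{n/2-b}{n/2}\le2.$$
Thus $\pi_2\le2\pi_0$, so $cN^{-5}\le3N^{-6}$. This fails for large $N$. ∎

## 4. Quantum-inspired Classical Algorithms for FEM on a Refined Mesh

We now turn to constant error, with homogeneous Dirichlet conditions. Throughout this section, $d\ge d_0$ for a sufficiently large absolute constant $d_0$, the parameter $\ell\ge2$ is a power of two, and $m\ge2\ell+2$.

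We first build a network of linear equations that computes a Hadamard transform. We then refine $\mathcal T_0$ so that its flat elements enforce these equations. Finally, we show that the output of the network dominates the finite-element solution.

### 4.1. A Network for the Hadamard Transform

Let $Z=\{0,\dots,\ell-1\}^k$ and $n=\ell^k$, where $k\le d$ is chosen below. We allow three operations on $s\in\mathbb R^Z$:

- the *shear* $s_z\leftarrow s_z\pm s_{z'}$, for grid neighbors $z,z'$;
- doubling an entry;
- halving an entry.

A *round* is a set of operations that involve pairwise disjoint indices.

**Lemma 4.1.** *There are $R_1\le Cd\ell^2$ rounds whose product is $H$ or $\sqrt2H$, where $H$ is orthogonal with all entries $\pm n^{-1/2}$. Every product of consecutive rounds has norm at most $C$.*

*Proof.* Three rounds perform a signed exchange or a butterfly on neighboring entries:
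$$(a,b)\to(a+b,b)\to(a+b,-a)\to(b,-a),$$
$$(a,b)\to(a+b,b)\to(a+b,2b)\to(a+b,b-a).$$
Treat the $k\log_2\ell$ binary digits of $z$ in turn. Indices that differ only in the current digit lie on a common grid line. Odd–even transposition sorting realizes any permutation of a line in $\ell$ layers of disjoint neighbor exchanges [11, §5.3.4]. Use signed exchanges to make all these pairs adjacent, apply the butterfly to each pair, and restore the order. After every second digit, halve all entries.

After each complete layer, the product so far is an orthogonal matrix times $1$, $\sqrt2$, or $2$. This gives the norm bound. Each input reaches each output along exactly one sequence of butterflies, so all entries of the final product have the same magnitude. ∎

Append $J=\lceil2\log_2(d\ell)\rceil$ rounds that double every entry. The total number of rounds is $R=R_1+J\le C_1d\ell^2$, for an absolute constant $C_1$. Let $k'$ be the least integer with $\ell^{k'}\ge2C_1d\ell^2+2$, and set $k=d-2k'-5$. Then
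$$c\,\ell^{d-11}/d^2\le n\le\ell^d,\qquad (d\ell)^2\le2^J\le2(d\ell)^2. \tag{4.1}$$

We now place the computation in the lattice. Let $\chi(0),\dots,\chi(2R+1)$ be the start of a snake path through the grid $\{0,\dots,\ell-1\}^{k'}$. For $z\in Z$, define the *nodes*
$$y(z,t)=(\ell+1)\mathbf 1+\sum_{i=1}^kz_i(e_{i+1}-e_i)+\sum_{i=1}^{k'}\chi_i(t)(e_{k+2i+1}-e_{k+2i}).$$
They are distinct and vary only in the first $d-4$ coordinates. Join $y(z,t)$ to $y(z,t+1)$ by a *link*. A *signal* $\xi$ gives a real value to each link. Each node imposes equations of one of three kinds.

- The *input* $y(z,0)$ requires its link to carry $g_z$.
- A *junction* requires all its links to carry the same value.
- An *adder* has three links and requires one of them, its *total*, to carry the sum of the other two.

Round $r$ is implemented at the nodes $y=y(z,2r-1)$ and $y'=y(z,2r)$.

For a shear, link $y'$ to $y(z',2r)$ and make $y'$ an adder. Its total is the outgoing link for the plus sign and the incoming link for the minus sign.

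For doubling or halving, add the bypass $y,\ y+\zeta,\ y'+\zeta,\ y'$, where $\zeta=e_{d-2}-e_{d-3}$. To double, make $y'$ an adder whose total is its outgoing link. To halve, make $y$ an adder whose total is its incoming link.

All remaining nodes are junctions. The network has $\mathcal O(Rn)$ nodes and the following properties.

**(N1)** Every node lies in $[2,2\ell]^d$, has coordinate sum $S=d(\ell+1)$, and has last coordinate $\ell+1$.

**(N2)** A node $y$ has at most three links. Each leads to some $y-e_i+e_j$ with $i\ne j$ and $i,j\le d-2$, and we call $(i,j)$ its *type* at $y$. Different links at $y$ have different $i$ and different $j$.

To check the last statement, note that two steps of $\chi$ out of one point either use disjoint coordinate pairs or have types $(i,j)$ and $(j,i)$. A node has at most one further link, and that link uses other coordinates.

Write the equations as $E\xi=(g,0)$, with entries of $E$ in $\{0,\pm1\}$. The *tail* of $z$ is the set of links beyond $y(z,2R_1+1)$, including bypass links.

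**Lemma 4.2.** *Every signal satisfies $\|\xi\|\le Cd^3\ell^4\|E\xi\|$. For each $g\in\mathbb R^Z$, the equations have a unique solution*
$$\xi(g)=\sum_z(Hg)_z\,\xi_z+\xi'(g),\qquad\|\xi'(g)\|\le C\sqrt R\,\|g\|.$$
*Here $\xi'$ is linear. The signals $\xi_z$ are translates of one another, supported on the respective tails, with $\|\xi_z\|\ge2^J$ and $\|\xi_z\|_1\le C2^J$.*

*Proof.* Let $s^r$ collect the values on the links from $y(z,2r)$ to $y(z,2r+1)$. Let $b^r$ be the part of $E\xi$ belonging to round $r$, with $b^0=s^0$. The equations of round $r$ determine its links from $s^{r-1}$ and $b^r$. These values have norm $\mathcal O(\|s^{r-1}\|+\|b^r\|)$, and
$$\|s^r-U_rs^{r-1}\|\le C\|b^r\|,$$
where $U_r$ is the matrix of the round. Consecutive products of the $U_r$ have norm at most $C2^J$. Hence $\|s^r\|\le C2^J\sqrt R\,\|E\xi\|$, and so $\|\xi\|\le C2^JR\|E\xi\|$.

If $E\xi=(g,0)$, each of the first $R_1$ rounds carries norm at most $C\|g\|$. The tail of $z$ receives $(Hg)_z$ or $\sqrt2(Hg)_z$ and doubles it $J$ times. This gives the decomposition. ∎

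### 4.2. The Refined Mesh

At a node $y$ and for $i\ne j$, consider the triangle $F_{ij}=[y-e_i,\,y,\,y+e_j]$ of $\mathcal T_0$. Its edges are
$$\alpha_i=[y-e_i,y],\qquad\beta_j=[y,y+e_j],\qquad\gamma_{ij}=[y-e_i,y+e_j].$$
An edge $\alpha_i$ or $\beta_j$ determines $y$, which is its only endpoint with coordinate sum $S$. The diagonal $\gamma_{ij}$ determines the pair $\{y,y-e_i+e_j\}$, and both ends of a link give the same diagonal.

We *mark* the diagonal of every link. We then mark further edges and select triangles, called *gadgets*, as follows. Write $*=d-1$.

- At an input with link type $(i,j)$, the triangle $F_{ij}$ is a *pin*.
- At a junction, mark $\beta_*$. For each link type $(i,j)$, mark $\alpha_i$ and make $F_{ij}$ and $F_{i*}$ *copies*.
- At an adder, number the link types $(i_1,j_1),(i_2,j_2),(i_3,j_3)$ so that $i_2\ne j_3$, which is possible because $i_1\ne i_2$. Mark $\alpha_{i_1},\alpha_{i_2},\alpha_{i_3},\beta_*,\beta_{j_3}$. Make $F_{i_1j_1},F_{i_1*},F_{i_3*},F_{i_2j_2},F_{i_2j_3}$ copies, and make $F_{i_3j_3}$ a *sum*.

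By (N2), a pin has exactly one marked edge, a copy exactly two, and a sum three.

Next we *assign* each marked edge to a link. A diagonal is assigned to its own link. At a junction, all other marked edges are assigned to one chosen link of that junction. At an adder, $\alpha_{i_1},\beta_*,\alpha_{i_3}$ are assigned to the first link and $\alpha_{i_2},\beta_{j_3}$ to the second. Thus the edges of a sum represent the three links of its adder. We make the same choices in every tail.

Label the vertices of each gadget $X_0,X_1,X_2$ so that:

- in a pin, $X_0X_1$ is marked;
- in a copy, $X_0X_1$ and $X_0X_2$ are marked;
- in a sum, $X_1X_2$ represents the total.

To a gadget $F_{ij}$ add the apex $X_3=y+e_j+e_d$. The resulting *gadget tetrahedron* $\tau$ is spanned by a three-step path, so it is a face of $\mathcal T_0$. By (N1), it lies in the open cube.

Set $\eta=(d\ell)^{-10}$. In barycentric coordinates of $\tau$, define
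$$\bar p=\begin{cases}(\frac12,\frac14,\frac14,0)&\text{for a pin or a copy},\\[2pt](0,\frac12,\frac12,0)&\text{for a sum},\end{cases}\qquad p=(1-\eta)\bar p+\eta\,(\tfrac14,\tfrac14,\tfrac14,\tfrac14).$$

Let $\Sigma$ be the set of lattice points with last coordinate $\ell+1$ and coordinate sum in $\{S-1,S,S+1\}$. It contains the vertices of all gadget triangles. Along the path of a simplex, the coordinate sum rises by one at each step and the last coordinate is monotone. So a simplex has at most three vertices in $\Sigma$, and they are consecutive. In particular, *each simplex contains at most one gadget*. This is what prevents losses exponential in $d$.

The *core* of a face of $\mathcal T_0$ is the gadget tetrahedron it contains, if there is one. Otherwise it is the face, possibly empty, spanned by its vertices in $\Sigma$. The mesh $\mathcal T$ is obtained in four steps.

1. Bisect every marked edge.
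2. Subdivide every triangle with all vertices in $\Sigma$. If it has one midpoint, join it to the opposite vertex. If it has two, join them and draw a diagonal of the remaining trapezoid; in a copy, take the diagonal through $X_2$. If it has three, join them pairwise.
3. In each gadget tetrahedron, subdivide the three faces at $X_3$ by joining $X_3$ to their midpoints. Then cone the whole subdivided boundary from $p$.
4. Subdivide every other face by joining the pieces of its core to its remaining vertices.

The *new vertices* are the midpoints and the points $p$. A midpoint is assigned to the link of its edge. The point $p$ is assigned to the link of $X_0X_1$ in a pin or a copy, and to that of $X_1X_2$ in a sum.

**Lemma 4.3.** *The mesh $\mathcal T$ is a conforming refinement of $\mathcal T_0$ with $N\le2(m-1)^d$ interior vertices. Each simplex of $\mathcal T_0$ is split into at most ten pieces. Each piece has diameter at most $\sqrt d$ and inradius at least $c\eta/d$.*

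*Proof.* On each proper face of a gadget tetrahedron, the subdivision agrees with the rule of step 4. A join of subdivisions restricts on any face to the join of the restrictions. Hence the subdivision of a face is the same in all simplices containing it, which is conformity.

There are at most $CRn\le C\ell^d\le(m-1)^d$ new vertices. The subdivided boundary of a gadget tetrahedron has at most $4+6$ triangles.

Let $\Delta$ be one of these triangles. Suppose it lies in the facet opposite $X_i$ and occupies the fraction $\theta_\Delta\ge1/4$ of that facet. In every simplex $\sigma\supset\tau$, the corresponding piece has volume
$$\theta_\Delta\lambda_i(p)|\sigma|\ge\eta|\sigma|/16. \tag{4.2}$$
In the other simplices, all pieces have volume at least $|\sigma|/4$. The inradius of a simplex is $d$ times its volume divided by its surface area, and surface area is monotone under inclusion of convex sets. Finally, $\sigma$ has inradius $1/\sum_X\|\nabla\lambda_X\|\ge c/d$. ∎

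### 4.3. The Stiffness Matrix

Let $A$ be the nodal stiffness matrix of $a(u,v)=\int\nabla u\cdot\nabla v$ for linear elements on $\mathcal T$. Each finite-element function splits uniquely as $v+w$, where $v$ is piecewise linear on $\mathcal T_0$ and $w$ vanishes at the old vertices. We identify $v$ with its values at the old interior vertices, and $w$ with its values at the new vertices, padded by zeros when needed. Then
$$\mathbf u=Pv+w,\qquad a(v+w,v+w)=v^TA_0v+2v^TA_{01}w+w^TA_1w,$$
where $P$ is the interpolation matrix from $\mathcal T_0$ to $\mathcal T$.

Take a boundary triangle $\Delta$ of a gadget tetrahedron $\tau$, in the facet opposite $X_i$. Call it *thin* if $\lambda_i(\bar p)=0$. In that case $\lambda_i(p)=\eta/4$, and otherwise $\lambda_i(p)\ge1/4$. Let $L_\Delta$ be the linear combination of the three barycentric coordinates of that facet that agrees with $w$ on $\Delta$. On the corresponding piece of any $\sigma\supset\tau$,
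$$w=L_\Delta+\frac{w(p)-L_\Delta(p)}{\lambda_i(p)}\,\lambda_i. \tag{4.3}$$

For thin $\Delta$, define the *residual* $\rho_\Delta(w)=w(p)-L_\Delta(\bar p)$. Write $w_{ij}$ for the value at the midpoint of $X_iX_j$. The distinct residuals are as follows.

| Gadget | Residuals | Relation implied if both vanish |
|---|---|---|
| pin | $w(p)-w_{01}$ and $w(p)-\frac12w_{01}$ | $w_{01}=0$ |
| copy | $w(p)-w_{01}$ and $w(p)-\frac12(w_{01}+w_{02})$ | $w_{01}=w_{02}$ |
| sum | $w(p)-w_{12}$ and $w(p)-w_{01}-w_{02}$ | $w_{12}=w_{01}+w_{02}$ |

Indeed, in a pin the functions $L_\Delta$ are $2w_{01}\lambda_0$ and $2w_{01}\lambda_1$. In a copy they are
$$2w_{01}\lambda_0,\qquad 2w_{01}\lambda_1+2w_{02}\lambda_2,\qquad 2w_{02}\lambda_0+2(w_{01}-w_{02})\lambda_1.$$
In a sum, $\bar p$ is a vertex of every thin triangle except the corner at $X_0$, where $L_\Delta=2w_{01}\lambda_1+2w_{02}\lambda_2$.

Define a symmetric matrix $Q$ by
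$$w^TQw=\sum_\tau\sum_{\Delta\text{ thin}}\omega_\Delta\,\rho_\Delta(w)^2,\qquad\omega_\Delta=4\theta_\Delta\sum_{\sigma\supset\tau}|\sigma|\,\|\nabla\lambda_i\|^2. \tag{4.4}$$
By (K1) and (K2), $\omega_\Delta\ge d^{-2}$.

For a signal $\xi$, let $\Pi\xi$ give each new vertex the value of its assigned link. Each link has between $1$ and $C$ assigned vertices. For the solution $\xi(g)$, all residuals of $\Pi\xi(g)$ vanish, except that the second residual of the pin at input $z$ equals $g_z/2$.

**Lemma 4.4.** *The following estimates hold.*

*(a) $c(d\ell)^{-8}I\preceq Q\preceq CI$.*

*(b) $\|A_1-\eta^{-1}Q\|\le C$ and $\|A_0^{-1/2}A_{01}\|\le C$.*

*(c) $\|P\|^2\le Cd$, and every column of $K=PA_0^{-1}A_{01}$ has norm at most $C/\sqrt d$.*

*Proof.* Let $|w|_\sigma$ be the Euclidean norm of the values of $w$ at the new vertices in $\sigma$, of which there are at most four. By (K2), the simplices containing a given new vertex have total volume at most $1$. Therefore
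$$\sum_\sigma|\sigma|\,|w|_\sigma^2\le\|w\|^2. \tag{4.5}$$

(a) The upper bound follows from (4.4) and (4.5). For the lower bound, let $\xi$ consist of the values of $w$ at the midpoints of the link diagonals. By the table, every entry of $w-\Pi\xi$ and of $E\xi$ is a combination, with bounded coefficients, of the residuals at a single node. Each node accounts for $\mathcal O(1)$ entries and residuals. Lemma 4.2 then gives
$$\|w\|^2\le Cd^6\ell^8\sum\rho_\Delta(w)^2\le C(d\ell)^8\,w^TQw.$$

(b) On each piece of $\sigma$, the function $w$ is a combination of the at most four barycentric coordinates of the core. The coefficients are $\mathcal O(|w|_\sigma)$ unless the piece comes from a thin triangle. In that case, (4.3) and $L_\Delta(p)-L_\Delta(\bar p)=\mathcal O(\eta|w|_\sigma)$ give
$$\nabla w=\frac4\eta\,\rho_\Delta(w)\nabla\lambda_i+\mathcal O(|w|_\sigma),$$
and by (4.2) the piece has volume $\theta_\Delta\eta|\sigma|/4$. Squaring, integrating, and using (4.5), we obtain
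$$|a(w,w)-\eta^{-1}w^TQw|\le C\|w\|^2.$$

The same description shows that $\int_\sigma\nabla w$ is a combination of at most four gradients $\nabla\lambda_X$, with coefficients $\mathcal O(|\sigma||w|_\sigma)$. As $\nabla v$ is constant on $\sigma$,
$$|a(v,w)|\le C\sum_\sigma|\sigma|\,|w|_\sigma\max_X|\nabla v\cdot\nabla\lambda_X|. \tag{4.6}$$
By Cauchy–Schwarz and (4.5), this is at most $C\,a(v,v)^{1/2}\|w\|$.

(c) The matrix $P$ is nonnegative, with row sums at most $1$. An old vertex $x$ belongs to a gadget tetrahedron at $y$ only if $y$ has the form $x$, $x+e_i$, $x-e_j$, or $x-e_j-e_d$. So the column sums are $\mathcal O(d)$, and $\|P\|^2\le Cd$.

By (K1), $|\nabla v\cdot\nabla\lambda_X|\le4\max|v|$. Taking $w$ to be a nodal basis function in (4.6), we see that each column of $A_{01}$ has $1$-norm at most $C$. It remains to prove that $\|A_0^{-1}e_x\|\le C/d$ for every $x$.

The Dirichlet heat kernel is bounded by that of $\mathbb Z^d$, so
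$$e^{-tA_0}(x,x)\le\varphi(t)^d,\qquad\varphi(t)=\frac1\pi\int_0^\pi e^{-2t(1-\cos\theta)}\,d\theta.$$
The function $\varphi$ is strictly decreasing, equals $1-2t+\mathcal O(t^2)$ near zero, and is $\mathcal O(t^{-1/2})$ at infinity. Thus $\varphi(t)\le(1+ct)^{-1/2}$, and
$$\|A_0^{-1}e_x\|^2=\int_0^\infty t\,e^{-tA_0}(x,x)\,dt\le\int_0^\infty\frac{t\,dt}{(1+ct)^{d/2}}=\frac{4}{c^2(d-2)(d-4)}.\qquad∎$$

### 4.4. A Quantum Complexity Upper Bound

**Theorem 4.5.** *The matrix $A$ has $\mathcal O(d^6)$ nonzeros per row and condition number $\mathcal O(d^{11}\ell^{10}h^{-2})$. Hence there is a quantum $\delta$-sampler for $A\mathbf u=\mathbf f$ with time $\operatorname{poly}(d,1/h,\log\delta^{-1})$ for all $\mathbf f\ne0$.*

*Proof.* On a piece of $\sigma$, the basis function of a vertex lying in the core is a combination of the barycentric coordinates of the core. The basis function of any other vertex $X$ is $\lambda_X$. The core is spanned by at most four consecutive vertices of the path. By (K1), two vertices can therefore interact only if their distance in the $1$-norm is at most $4$. Each node creates $\mathcal O(1)$ new vertices, all within distance $2$ of it. This gives the sparsity bound.

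Lemma 4.4 gives $A_1\succeq(c(d\ell)^2-C)I$ and $2|v^TA_{01}w|\le\frac12v^TA_0v+C\|w\|^2$. So, for $d\ge d_0$,
$$2dm^{-2}\|v\|^2+\|w\|^2\le\mathbf u^TA\mathbf u\le Cd\|v\|^2+C\eta^{-1}\|w\|^2.$$
Moreover, $\|v\|\le\|\mathbf u\|$, $\|w\|^2\le Cd\|\mathbf u\|^2$, and $\|\mathbf u\|^2\le Cd\|v\|^2+2\|w\|^2$. The spectrum of $A$ thus lies in $[cm^{-2},Cd/\eta]$. Since $\ell\le1/h$, Proposition 2.4 completes the proof. ∎

### 4.5. A Classical Complexity Lower Bound

We use a form of the $\Omega(n/\log n)$ lower bound of Aaronson and Ambainis for Fourier sampling [2], with a test for large coefficients as in [1]. We include a proof because we need an arbitrary sign pattern in $H$ and explicit constants.

**Lemma 4.6.** *Let $n$ exceed an absolute constant. Let $H$ be an $n\times n$ orthogonal matrix with entries $\pm n^{-1/2}$, and let $g$ be uniform in $\{\pm1\}^n$. Call $z$ heavy if $|(Hg)_z|\ge1$. A sample from $\mathcal P_{Hg}$ is heavy with probability at least $0.8$. A classical algorithm making $T\le n/(1600\ln n)$ queries to $g$ outputs a heavy index with probability at most $0.35$.*

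*Proof.* Let $Y$ be a standard normal variable. Every $(Hg)_z$ is a normalized sum of $n$ independent signs. By the central limit theorem, the first probability tends to
$$1-\mathbb E[Y^2;|Y|<1]=0.801\ldots$$

For the second claim, fix the random choices of the algorithm and assume it makes exactly $T$ distinct queries. For a fixed $z$, the queried part of $(Hg)_z$ is a martingale with increments $\pm n^{-1/2}$. By Azuma's inequality, its final absolute value exceeds $0.05$ with probability at most $2e^{-n/(800T)}\le2n^{-2}$. So, except with probability $2/n$, this happens for no $z$.

Given the transcript, the output $z$ is fixed, and the unqueried part of $(Hg)_z$ is $n^{-1/2}$ times a sum of $n-T$ independent signs. Its absolute value is at least $0.95$ with probability tending to $\mathbb P(|Y|\ge0.95)=0.342\ldots$ Both limits are uniform in $H$ and $T$. ∎

We can now prove the main result.

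**Theorem 4.7** (Exponential separation at constant error). *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, let $\ell\ge2$ be a power of two, and let $1/h\ge2\ell+2$ be an integer. Discretize (1.1), with homogeneous Dirichlet conditions, by linear elements on $\mathcal T$. Then:*

1. *There are $N\le2h^{-d}$ unknowns, and every element has ratio of diameter to inradius $\mathcal O(d^{12}\ell^{10})$.*
2. *A quantum $\delta$-sampler runs in time $\operatorname{poly}(d,1/h,\log\delta^{-1})$.*
3. *Every classical $\frac13$-sampler, even with complete knowledge of $A$, makes*
$$\Omega\!\left(\frac{\ell^{\,d-11}}{d^3\log\ell}\right)$$
*calls to $SQ(\mathbf f)$.*

*Proof.* Parts 1 and 2 follow from Lemma 4.3 and Theorem 4.5. We prove part 3 in four steps.

*Step 1: The load vectors.* For $g\in\mathbb R^Z$, put $w^*=\Pi\xi(g)$. Let $\mathbf f(g)$ be the nodal vector of the linear functional
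$$v+w\longmapsto\eta^{-1}w^TQw^*.$$
By (4.4), this functional is a sum over $z$ of $g_z$ times a fixed positive multiple of the second pin residual of $w$ at input $z$. That residual depends only on the nodal values of $v+w$ in the corresponding gadget tetrahedron.

These tetrahedra are distinct translates of one another by vectors with coordinate sum zero. The four vertices of each have different coordinate sums, so the tetrahedra share no vertex and are disjoint. Hence $\mathbf f(g)=\sum_zg_z\mathbf f_z$ with known, disjointly supported $\mathbf f_z$, and Lemma 2.3 applies.

*Step 2: The component at the new vertices.* The solution $v+w$ satisfies $v=-A_0^{-1}A_{01}w$ and
$$\widehat Aw=\eta^{-1}Qw^*,\qquad\widehat A=A_1-A_{01}^TA_0^{-1}A_{01}.$$
By Lemma 4.4, $\|\widehat A-\eta^{-1}Q\|\le C$ and $\|\widehat A^{-1}\|\le C(d\ell)^{-2}$. By Lemma 4.2 and (4.1), $\|w^*\|\le C(d\ell)^2\|g\|$. Therefore
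$$\|w-w^*\|=\|\widehat A^{-1}(\eta^{-1}Q-\widehat A)w^*\|\le C\|g\|.$$
Let $\Psi$ be the matrix with columns $\Pi\xi_z$. These columns have disjoint supports, a common norm $\nu\ge(d\ell)^2$, and $1$-norm at most $C\nu$. By Lemma 4.2 and linearity,
$$w=\Psi Hg+Dg,\qquad\|D\|\le C\sqrt R.$$

*Step 3: The nodal solution.* We have $\mathbf u=w-Kw$, so
$$\mathbf u-\Psi Hg=(D-KD-K\Psi H)g.$$
The matrix $D$ has $n$ columns, and $K$ has $\mathcal O(Rn)$ columns. Lemma 4.4(c) gives
$$\|D\|_F\le C\sqrt{Rn},\qquad\|KD\|_F\le\|K\|_F\|D\|\le CR\sqrt n,\qquad\|K\Psi H\|_F=\|K\Psi\|_F\le C\nu\sqrt{n/d}.$$
Now let $g$ be uniform in $\{\pm1\}^Z$. Then $\|\Psi Hg\|=\nu\sqrt n$, and $\mathbb E\|Xg\|\le\|X\|_F$ for every matrix $X$. Using (2.1) and $R/\nu\le C/d$, we conclude that
$$\mathbb E\,d_{TV}(\mathcal P_{\mathbf u},\mathcal P_{\Psi Hg})\le C/\sqrt d. \tag{4.7}$$

*Step 4: The reduction.* Give a vertex the label $z$ if it lies in the support of column $z$ of $\Psi$. Give all other vertices one fixed label in $Z$. The label of a sample from $\mathcal P_{\Psi Hg}$ has law $\mathcal P_{Hg}$.

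By (4.7) and Lemma 4.6, the label of the output of a $\frac13$-sampler is heavy with probability at least
$$0.8-\tfrac13-C/\sqrt d>0.35.$$
Lemmas 2.3 and 4.6 force its cost to exceed $n/(1600\ln n)$. The bound follows from (4.1). ∎

The two extreme choices of $\ell$ give the results announced in the introduction.

**Corollary 4.8.** *Let $d\ge d_0$ and let $1/h\ge6$ be an integer.*

*(a) There is a mesh with aspect ratios $\operatorname{poly}(d)$ and condition number at most $\operatorname{poly}(d)h^{-2}$ on which classical $\frac13$-sampling costs $\Omega(2^d/d^3)$.*

*(b) There is a mesh with aspect ratios and condition number $\operatorname{poly}(d,1/h)$ on which it costs $\Omega\big((5h)^{-(d-11)}/(d^3\log h^{-1})\big)$. This is $N^{1-o(1)}$ when $d$ and $1/h$ both tend to infinity.*

*In both cases the quantum time is $\operatorname{poly}(d,1/h)$.*

*Proof.* For (a), take $\ell=2$. For (b), take the largest admissible $\ell$. Then $1/h\le4\ell+1\le5\ell$, and $N\le2h^{-d}$. ∎

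For example, with $h=1/d$ the quantum time is polylogarithmic in $N$ and the classical cost is $N^{1-o(1)}$. Since $N$ queries always suffice, this exponent is optimal.

**Remark 4.9.** The refined finite-element space contains the uniform one, so its Galerkin solution is at least as accurate in the energy norm. Each $\mathbf f(g)$ is the load vector of an $L^2$ function, because the mass matrix is invertible. The mesh is nevertheless built to be hard, and the loads oscillate at the mesh scale. Like the theorem of [18], Theorem 4.7 concerns the discrete linear system. It does not assert hardness of approximating the continuous solution for smooth data.

## 5. Conclusions

We determined the classical complexity of the least-squares problem of [18] up to a constant factor, and showed that this problem is exponentially hard for quantum algorithms too. For the assembled system on the same grid, sampling with error $N^{-6}$ costs $\Theta(N)$ classically and polynomial time on a quantum computer. These results answer Question 1.1.

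For Question 1.2, a local refinement of the uniform mesh gives an exponential separation at error $1/3$, with the optimal exponent of $N$.

We have not tried to optimize the aspect ratios, and it would be useful to know how small they can be while the separation persists. We claim no separation at constant error on the unrefined mesh. There the stiffness matrix is diagonally dominant and random-walk methods such as [4] apply, whereas our proof depends on the relations that flat elements enforce.
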